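# A Short Complexity Analysis of an Iterative Solver-Based Infeasible Path-Following Algorithm for Convex QP

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short, self-contained proof of the two complexity theorems of Lu, Monteiro and O'Neal for their inexact long-step infeasible path-following algorithm for convex quadratic programming. The algorithm and the hypotheses are theirs. In particular, the initial point must be sufficiently large and the parameters must lie in their prescribed ranges. The theorems give (i) an $O(n^2\log\epsilon^{-1})$ bound on the number of path-following iterations and (ii) a uniform bound on the number of iterations of the linear solver, for every preconditioner in their class. Our proof rests on two observations. First, a single sum-of-squares identity controls both the second-order term of a step and the initial error of the solver. Second, the neighborhood of the central path is convex when it is expressed in complementarity products and residuals, so the step-size analysis reduces to one convex combination.

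## 1 Introduction

In this paper we revisit the inexact infeasible primal-dual path-following (IPDPF) algorithm of Lu, Monteiro and O'Neal [7] for the convex quadratic program

$$\min\Big\{\tfrac12x^T\mathbf Qx+c^Tx:\ Ax=b,\ x\ge0\Big\},\qquad \mathbf Q=VE^2V^T+Q. \tag{1}$$

Here $A\in\mathbb R^{m\times n}$, $V\in\mathbb R^{n\times l}$, $E$ is a positive diagonal matrix, and $Q$ is symmetric positive semidefinite. Each *outer* iteration of the algorithm runs a number of *inner* iterations of a linear solver on the hybrid augmented normal equation (HANE). A preconditioner is then used to turn the approximate solution into a search direction. The main results of [7], its Theorems 2.2 and 3.4, bound the numbers of outer and inner iterations.

The two bounds are obtained in [7] by separate arguments. For the outer bound, the problem is lifted by factoring $Q$, the lifted algorithm is identified with that of the earlier paper [6], and the convergence theorem of [6] is invoked. For the inner bound, an explicit formula for the initial residual of the HANE is derived, and its terms are estimated one at a time with the help of a further lemma from [6].

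We prove both theorems without using any result of [6] or [7], and we simplify the analysis in two ways. The first simplification is that the two bounds come from the same estimate. After a search direction is shifted to cancel the initial infeasibility, its $(x,s)$-part controls the step size. When the direction is exact, its $(y,z)$-part is precisely the initial error of the solver. One identity bounds both parts, so neither the lifting nor the residual formula is needed. The second simplification concerns the step size. Long-step analyses customarily expand each inequality defining the neighborhood in the step size and extract a condition from each (see e.g. [3] and [10, Chapter 6]). We instead write the image of the new point as a convex combination of two points of a fixed convex set.

Several ingredients come from earlier work. The algorithm, the HANE and the class of preconditioners are due to [7]. So are Proposition 2.2 and inequality (21) below, whose short proofs we include. The correction of an inexact solution goes back to Monteiro and O'Neal [8]. The shift of the direction and the comparison point in Lemma 4.2 are standard devices in the theory of infeasible methods that grew out of [4, 11]; see [10, Chapter 6]. Studying such methods through the map to products and residuals is also an established idea [5, 9]. Other inexact methods have been analyzed for linear programming [1, 2], for semidefinite programming [12], and for quadratic programming with a feasible start [3]. We know of no earlier proof of the two theorems other than the one in [6, 7].

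The paper has five sections. Section 2 describes the algorithm and its search directions, and states the outer bound. Section 3 states the inner bound. Both bounds are proved in Section 4, and Section 5 records two by-products of the proof.

### 1.1 Terminology and Notation

We write $e$ for the vector of ones, and $X,S,\Delta X$ for the diagonal matrices formed from $x,s,\Delta x$. Absolute values and inequalities of vectors are componentwise, and $\preceq$ is the semidefinite order. For $a\in\mathbb R^n$ we put $\operatorname{ave}(a)=e^Ta/n$. The Euclidean norm and its operator norm are both denoted by $\|\cdot\|$, and $\|u\|_H=(u^THu)^{1/2}$ for $H\succ0$.

The letter $w$ stands for a point $(x,s,y,z)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^m\times\mathbb R^l$, and similarly for $w^0$, $w'$, $\Delta w$, and so on. The blocks of any other vector $d$ in this space are written $d_x,d_s,d_y,d_z$.

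## 2 Outer Iteration Framework

This section recalls the method of [7] in a compact notation. Subsection 2.1 gives the algorithm and its outer iteration bound, and Subsection 2.2 explains how its directions are obtained from the HANE.

### 2.1 The Inexact IPDPF Algorithm

Define $\mu=\mu(w):=x^Ts/n$ and

$$r=r(w)=(r_p,r_d,r_V):=\big(Ax-b,\ \ A^Ty+s+Vz-Qx-c,\ \ EV^Tx+E^{-1}z\big).$$

Let $L$ be the linear part of the affine map $r$. The optimality conditions for (1) define the set

$$\mathcal S:=\{w:\ r(w)=0,\ (x,s)\ge0,\ Xs=0\}.$$

As in [7], we assume throughout that $\operatorname{rank}(A)=m<n$ and $\mathcal S\neq\emptyset$.

Residuals are measured by

$$|||(0,Qt,q)|||:=\big(t^TQt+\|q\|^2\big)^{1/2},$$

with the value $+\infty$ assigned to vectors that are not of this form. Since $t^TQt=(Qt)^TQ^\dagger(Qt)$, where $Q^\dagger$ is the pseudoinverse, this is a well-defined Euclidean norm on the subspace where it is finite. Hence $|||\cdot|||$ obeys the triangle inequality and its square is convex.

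Fix $\gamma\in(0,1)$, $\theta>0$ and a point $w^0$ with $(x^0,s^0)>0$, and put $\mu_0=\mu(w^0)$ and $r^0=r(w^0)$. The algorithm works in the neighborhood $\mathcal N:=\bigcup_{\eta\in[0,1]}\mathcal N(\eta)$, where

$$\mathcal N(\eta):=\big\{w:\ (x,s)>0,\ \ Xs\ge(1-\gamma)\mu e,\ \ \eta\mu_0\le\mu,\ \ |||r-\eta r^0|||^2\le\theta^2\mu\big\}. \tag{2}$$

For a centrality parameter $\sigma\in(0,1]$, set

$$\tau_p:=\gamma\sigma/4,\qquad \tau_q:=\Big[\sqrt{1+(1-\gamma/2)\sigma}-1\Big]\theta.$$

Because $\zeta/3\le\sqrt{1+\zeta}-1\le\sqrt\zeta$ for $\zeta\in[0,1]$, we have

$$\sigma\theta/6\ \le\ \tau_q\ \le\ \theta\sqrt{(1-\gamma/2)\sigma}\ \le\ \theta. \tag{3}$$

A vector $\Delta w$ is a *$(\tau_p,\tau_q)$-search direction* at $w$ if

$$\|p\|_\infty\le\tau_p\mu\quad\text{and}\quad|||r(w+\Delta w)|||\le\tau_q\sqrt\mu,\qquad\text{where }\ p:=\sigma\mu e-Xs-S\Delta x-X\Delta s. \tag{4}$$

Definitions (2) and (4) restate (20) and (15)–(19) of [7]. In the notation used there, $r(w+\Delta w)=(0,-g,q)$.

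**Inexact IPDPF Algorithm.** Let $0<\underline\sigma\le\overline\sigma<4/5$, and suppose that $w^0\in\mathcal N$. For $k=0,1,\dots$, as long as $\mu_k:=\mu(w^k)>0$:

1. Choose $\sigma\in[\underline\sigma,\overline\sigma]$ and any $(\tau_p,\tau_q)$-search direction $\Delta w$ at $w^k$.
2. Let $\tilde\alpha$ be the supremum of those $\alpha\in[0,1]$ for which the segment $[w^k,w^k+\alpha\Delta w]$ lies in $\mathcal N$.
3. Let $w^{k+1}$ minimize $\mu$ on the segment $[w^k,w^k+\tilde\alpha\Delta w]$.

We have left out the stopping tolerance, which only truncates the sequence. By (2), a limit of points of $\mathcal N$ lies in $\mathcal N$ if it has $\mu>0$, and in $\mathcal S$ if it has $\mu=0$. Thus the iterates remain in $\mathcal N$ unless the algorithm ends at an exact solution.

The following result is Theorem 2.2 of [7]. We prove it in Subsection 4.2.

**Theorem 2.1** *Suppose that*

$$\max\Big\{\gamma^{-1},\ (1-\gamma)^{-1},\ \underline\sigma^{-1},\ \big(1-\tfrac54\overline\sigma\big)^{-1}\Big\}=O(1),\qquad\theta=O(\sqrt n), \tag{5}$$

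*and that $(x^0,s^0)\ge(x^*,s^*)$ for some $w^*\in\mathcal S$. Then, for $\epsilon\in(0,1)$, the algorithm needs $O(n^2\log\epsilon^{-1})$ iterations to reach a point $w^k$ with*

$$\mu_k\le\epsilon\mu_0,\qquad\|r_p^k\|\le\epsilon\|r_p^0\|,$$

$$\|r_d^k\|\le\epsilon\|r_d^0\|+\theta\|Q\|^{1/2}\sqrt{\epsilon\mu_0},\qquad\|r_V^k\|\le\epsilon\|r_V^0\|+\theta\sqrt{\epsilon\mu_0}.$$

### 2.2 Computing an Inexact Search Direction

Given $w$ with $(x,s)>0$, define

$$D:=(Q+X^{-1}S)^{-1/2},\qquad\hat D:=\begin{pmatrix}D&0\\0&E^{-1}\end{pmatrix},\qquad\hat A:=\begin{pmatrix}A&0\\V^T&I\end{pmatrix},$$

$$H:=\hat A\hat D^2\hat A^T,\qquad h:=\hat A\begin{pmatrix}D^2(s-\sigma\mu X^{-1}e-r_d)\\0\end{pmatrix}-\begin{pmatrix}r_p\\E^{-1}r_V\end{pmatrix}.$$

Since $\hat A$ has full row rank, $H\succ0$. The HANE is the system $Hu=h$, and we denote its residual by $f(u):=Hu-h$.

Take any $u=(\Delta y,\Delta z)$ and any $v=(v_1,v_2)\in\mathbb R^n\times\mathbb R^l$ with $\hat Av=f(u)$. The recipe of [7] completes $u$ to a direction $\Delta w$ by setting

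$$\begin{gathered}\tilde x:=D^2\big(r_d+A^T\Delta y+V\Delta z-s+\sigma\mu X^{-1}e\big),\\ \Delta x:=\tilde x-v_1,\qquad\Delta s:=Q\tilde x-r_d-A^T\Delta y-V\Delta z.\end{gathered} \tag{6}$$

**Proposition 2.2** *Let $\xi:=\min\{\tau_p/\sqrt n,\ \tau_q\}$. If $\|\hat D^{-1}v\|\le\xi\sqrt\mu$, then (6) gives a $(\tau_p,\tau_q)$-search direction.*

**Proof:** By definition, $f(u)=\hat A(\tilde x,E^{-2}\Delta z)+(r_p,E^{-1}r_V)$. Subtracting $\hat Av=f(u)$ gives $\hat A(\Delta x,E^{-2}\Delta z-v_2)=-(r_p,E^{-1}r_V)$. Together with the formula for $\Delta s$, this says that $r(w+\Delta w)=(0,Qv_1,Ev_2)$. Multiplying the formula for $\tilde x$ by $XD^{-2}=XQ+S$ gives $S\tilde x+X\Delta s=\sigma\mu e-Xs$, so $p=Sv_1$. Therefore

$$\|\hat D^{-1}v\|^2=v_1^T(Q+X^{-1}S)v_1+\|Ev_2\|^2=|||r(w+\Delta w)|||^2+\sum_i\frac{p_i^2}{x_is_i}.$$

As $x_is_i\le n\mu$, both conditions in (4) follow. ∎

## 3 Inner Iteration Complexity

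In this section we specify the vector $v$ and the starting point of the solver, and state the inner iteration bound.

Let $0<\lambda_L\le\lambda_U$. A symmetric matrix $F$ is a *$(\lambda_L,\lambda_U)$-approximation* of $\hat D^2$ if

$$0\preceq F\preceq\lambda_U\hat D^2\qquad\text{and}\qquad G:=\hat AF\hat A^T\succeq\lambda_LH. \tag{7}$$

For such an $F$, the vector $v(F,u):=F\hat A^TG^{-1}f(u)$ satisfies $\hat Av=f(u)$ and can be used in (6).

A solver has *complexity bounded by* a nondecreasing function $\Upsilon$ if, for every starting point $u^0$ and every $\delta\ge1$, it needs at most $\Upsilon(\delta)$ iterations to find $u$ with $\|f(u)\|_{H^{-1}}\le\delta^{-1}\|f(u^0)\|_{H^{-1}}$.

Fix a point $w'$ with $r(w')=0$. No sign condition is imposed on it. At $w\in\mathcal N(\eta)$, the solver is started from

$$u^0:=-\eta\,(y^0-y',\ z^0-z'). \tag{8}$$

When $r_p^0\ne0$, definition (2) forces $\eta=\|r_p\|/\|r_p^0\|$, which is the value used in [7]. Finally, put

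$$\Psi:=\frac{4n+\theta^2}{\sqrt{1-\gamma}}. \tag{9}$$

The next result, whose last assertion is Theorem 3.4 of [7], is proved in Subsection 4.3.

**Theorem 3.1** *Suppose that $(x^0,s^0)\ge(x^*,s^*)$ for some $w^*\in\mathcal S$ and that $(x^0,s^0)\ge|(x',s')|$. Let $w\in\mathcal N(\eta)$ with $\eta\in[0,1]$, let $\sigma\in(0,1]$, and let $F$ satisfy (7). Then a solver with complexity bounded by $\Upsilon$, started from (8), finds within*

$$\Upsilon\Big(2(\Psi/\xi)\sqrt{\lambda_U/\lambda_L}\Big)$$

*iterations a point $u$ with $\|\hat D^{-1}v(F,u)\|\le\xi\sqrt\mu$, and hence a $(\tau_p,\tau_q)$-search direction. If $\max\{\sigma^{-1},\gamma^{-1},(1-\gamma)^{-1},\theta^{-1}\}=O(1)$ and $\theta=O(\sqrt n)$, this bound is*

$$\Upsilon\Big(O\big(n^{3/2}\sqrt{\lambda_U/\lambda_L}\big)\Big).$$

For example, (7) gives $\lambda_LH\preceq G\preceq\lambda_UH$, so the conjugate gradient method with preconditioner $G$ has $\Upsilon(\delta)=O(\sqrt{\lambda_U/\lambda_L}\,\log 2\delta)$. The last assertion of the theorem then gives the bound $O(\sqrt{\lambda_U/\lambda_L}\,\log(n\lambda_U/\lambda_L))$ of [7].

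## 4 Technical Results

Subsection 4.1 establishes the estimate on which both theorems depend. Subsections 4.2 and 4.3 deduce the theorems from it.

### 4.1 An Estimate for Search Directions

For $w$ with $(x,s)>0$, define the seminorm

$$\|d\|_w:=\Big(\|(XS)^{-1/2}Sd_x\|^2+\|(XS)^{-1/2}Xd_s\|^2\Big)^{1/2}.$$

**Lemma 4.1** *Suppose that $\rho:=|||Ld|||<\infty$. Then $d_x^Td_s\ge-\rho^2/2$. Moreover, at every $w$ with $(x,s)>0$,*

$$\max\big\{\|d\|_w,\ \|(d_y,d_z)\|_H\big\}\ \le\ \|(XS)^{-1/2}(Sd_x+Xd_s)\|+\rho. \tag{10}$$

**Proof:** Write $Ld=(0,Qt,q)$ and $j:=d_x+t$, so that

$$Ad_x=0,\qquad A^Td_y+Vd_z=Qj-d_s,\qquad EV^Td_x+E^{-1}d_z=q. \tag{11}$$

The first two equations give $d_x^Td_s=d_x^TQj-d_x^TVd_z$. Add twice this to

$$\rho^2=(j-d_x)^TQ(j-d_x)+\|EV^Td_x+E^{-1}d_z\|^2.$$

The cross terms cancel, leaving

$$\rho^2+2d_x^Td_s=d_x^T\mathbf Qd_x+j^TQj+\|E^{-1}d_z\|^2. \tag{12}$$

This proves the first claim. Since $\|(XS)^{-1/2}(Sd_x+Xd_s)\|^2=\|d\|_w^2+2d_x^Td_s$, it also shows that

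$$\|d\|_w^2+j^TQj+\|E^{-1}d_z\|^2\ \le\ \|(XS)^{-1/2}(Sd_x+Xd_s)\|^2+\rho^2. \tag{13}$$

It remains to bound $\|(d_y,d_z)\|_H^2$ by the left side of (13). The matrix $B:=D\,[\,Q^{1/2},\ -(X^{-1}S)^{1/2}\,]$ satisfies $BB^T=I$, so $\|B\|=1$. It maps $(Q^{1/2}j,\ (XS)^{-1/2}Xd_s)$ to $D(Qj-d_s)$. Hence, by (11),

$$\|(d_y,d_z)\|_H^2=\|D(Qj-d_s)\|^2+\|E^{-1}d_z\|^2\le j^TQj+\|d\|_w^2+\|E^{-1}d_z\|^2.\qquad∎$$

**Lemma 4.2** *Suppose that $(x^0,s^0)\ge(x^*,s^*)$ for some $w^*\in\mathcal S$. Let $w'$ be any point with $r(w')=0$ and $|(x',s')|\le(x^0,s^0)$; the choice $w'=w^*$ is allowed. Let $w\in\mathcal N(\eta)$ with $\eta\in[0,1]$, and define $u^0$ by (8). Then every $(\tau_p,\tau_q)$-search direction $\Delta w$ at $w$ satisfies*

$$\|\Delta X\Delta s\|_\infty\le5\Psi^2\mu\qquad\text{and}\qquad\|(\Delta y,\Delta z)-u^0\|_H\le2\Psi\sqrt\mu.$$

**Proof:** Let $\hat w:=\eta w^0+(1-\eta)w^*$, so that $\eta(x^0,s^0)\le(\hat x,\hat s)\le(x^0,s^0)$. For each $i$, one of $x_i^*$ and $s_i^*$ is zero, so $\hat x_i\hat s_i\le\eta x_i^0s_i^0$. Thus $\hat x^T\hat s\le\eta n\mu_0\le n\mu$. Since $L(w-\hat w)=r-\eta r^0$, the first claim of Lemma 4.1 gives $(x-\hat x)^T(s-\hat s)\ge-\theta^2\mu/2$. Consequently

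$$\eta(s^Tx^0+x^Ts^0)\le s^T\hat x+x^T\hat s\le(2n+\theta^2/2)\mu. \tag{14}$$

Now put $\bar d:=\eta(w^0-w')$ and $d:=\Delta w+\bar d$. We have $|(\bar d_x,\bar d_s)|\le2\eta(x^0,s^0)$, so (14) gives

$$\|S\bar d_x\|_1+\|X\bar d_s\|_1\le(4n+\theta^2)\mu. \tag{15}$$

From (2)–(4) we also obtain

$$\|S\Delta x+X\Delta s\|_1=\|\sigma\mu e-Xs-p\|_1\le3n\mu, \tag{16}$$

$$|||Ld|||=|||r(w+\Delta w)-(r-\eta r^0)|||\le2\theta\sqrt\mu\le(n+\theta^2)\sqrt\mu. \tag{17}$$

By (2), $\|(XS)^{-1/2}a\|\le\|a\|_1/\sqrt{(1-\gamma)\mu}$ for every $a\in\mathbb R^n$. Hence (15) yields $\|\bar d\|_w\le\Psi\sqrt\mu$, and substituting (15)–(17) into (10) yields

$$\max\big\{\|d\|_w,\ \|(d_y,d_z)\|_H\big\}\le\frac{7n+\theta^2}{\sqrt{1-\gamma}}\sqrt\mu+(n+\theta^2)\sqrt\mu\le2\Psi\sqrt\mu.$$

The second assertion follows because $(d_y,d_z)=(\Delta y,\Delta z)-u^0$. The first follows because $2|\Delta x_i\Delta s_i|\le\|\Delta w\|_w^2\le(\|d\|_w+\|\bar d\|_w)^2\le9\Psi^2\mu$. ∎

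### 4.2 Proof of Theorem 2.1

Consider the convex set

$$\mathcal C:=\big\{(a,r,\eta):\ \eta\in[0,1],\ \ a\ge(1-\gamma)\operatorname{ave}(a)\,e,\ \ \eta\mu_0\le\operatorname{ave}(a),\ \ |||r-\eta r^0|||^2\le\theta^2\operatorname{ave}(a)\big\}.$$

A point $w$ with $(x,s)>0$ lies in $\mathcal N(\eta)$ exactly when $(Xs,r(w),\eta)\in\mathcal C$. Set

$$\beta:=\min\Big\{\tfrac14\gamma\underline\sigma,\ \tfrac12\big(1-\tfrac54\overline\sigma\big)\Big\},\qquad\hat\alpha:=\frac{\beta}{5\Psi^2}<1.$$

Let $w=w^k\in\mathcal N(\eta)$, let $\Delta w$ be the direction chosen by the algorithm, and let $w^+:=w+\alpha\Delta w$ with $\alpha\in[0,\hat\alpha]$. With $a:=\sigma\mu e-p+\alpha\Delta X\Delta s$, the definition of $p$ and the fact that $r$ is affine give

$$\big(X^+s^+,\ r(w^+),\ (1-\alpha)\eta\big)=(1-\alpha)\big(Xs,\ r(w),\ \eta\big)+\alpha\big(a,\ r(w+\Delta w),\ 0\big). \tag{18}$$

Lemma 4.2 with $w'=w^*$ shows that $\|a-\sigma\mu e\|_\infty\le(\gamma\sigma/4+\beta)\mu$. By the choice of $\beta$,

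$$(1-\gamma/2)\sigma\mu e\le a\le(1+\gamma/2)\sigma\mu e\qquad\text{and}\qquad a\le(1-\beta)\mu e. \tag{19}$$

It follows that the last triple in (18) belongs to $\mathcal C$. Indeed, $a>0$, and (3), (4) and (19) give

$$a\ge(1-\gamma)(1+\gamma/2)\sigma\mu e\ge(1-\gamma)\operatorname{ave}(a)\,e,$$

$$|||r(w+\Delta w)|||^2\le\theta^2(1-\gamma/2)\sigma\mu\le\theta^2\operatorname{ave}(a).$$

By convexity, the left side of (18) lies in $\mathcal C$. Also $X^+s^+>0$ for all $\alpha\in[0,\hat\alpha]$, so $(x^+,s^+)>0$ by continuity. Thus $w^+\in\mathcal N$ for all these $\alpha$, and so $\tilde\alpha\ge\hat\alpha$. Averaging the first block of (18) at $\alpha=\hat\alpha$ and using (19), we conclude that

$$\mu_{k+1}\le(1-\hat\alpha\beta)\mu_k=\Big(1-\frac{\beta^2}{5\Psi^2}\Big)\mu_k. \tag{20}$$

Under (5) we have $\beta^{-1}=O(1)$ and $\Psi=O(n)$, so $\mu_k\le\epsilon\mu_0$ after $O(n^2\log\epsilon^{-1})$ iterations.

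If $w^k\in\mathcal S$, its residuals vanish. Otherwise (2) gives $r(w^k)=\eta r^0+(0,Qt,q)$ with $\eta\le\epsilon$ and $t^TQt+\|q\|^2\le\theta^2\epsilon\mu_0$. The three residual bounds follow, since $\|Qt\|^2\le\|Q\|\,t^TQt$. ∎

### 4.3 Proof of Theorem 3.1

By Proposition 2.2 with $v=0$, the exact solution $u^*:=H^{-1}h$ is the $(y,z)$-part of a $(\tau_p,\tau_q)$-search direction. Lemma 4.2 therefore gives

$$\|f(u^0)\|_{H^{-1}}=\|u^*-u^0\|_H\le2\Psi\sqrt\mu.$$

Next, $M:=\hat D^{-1}F\hat D^{-1}$ satisfies $0\preceq M\preceq\lambda_UI$. Hence $M^2\preceq\lambda_UM$, that is, $F\hat D^{-2}F\preceq\lambda_UF$. Writing $f=f(u)$ and using $G\succeq\lambda_LH$, we get

$$\|\hat D^{-1}v(F,u)\|^2=f^TG^{-1}\hat AF\hat D^{-2}F\hat A^TG^{-1}f\le\lambda_Uf^TG^{-1}f\le\frac{\lambda_U}{\lambda_L}\|f\|_{H^{-1}}^2. \tag{21}$$

Reducing $\|f\|_{H^{-1}}$ by the factor $\delta=2(\Psi/\xi)\sqrt{\lambda_U/\lambda_L}\ge1$ thus ensures that $\|\hat D^{-1}v(F,u)\|\le\xi\sqrt\mu$. This takes at most $\Upsilon(\delta)$ iterations, and Proposition 2.2 then supplies the search direction. Under the stated conditions on the parameters, (9) and (3) give $\Psi=O(n)$ and

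$$\xi^{-1}\le\max\Big\{\frac{4\sqrt n}{\gamma\sigma},\ \frac6{\sigma\theta}\Big\}=O(\sqrt n),$$

which proves the last assertion. ∎

## 5 Concluding Remarks

We have derived both complexity theorems of [7] from the identity (12) and the convex combination (18). The argument has two further consequences.

First, the value of $\tau_q$ entered only through (3). Both theorems therefore remain true with $\tau_q=\theta\sqrt{(1-\gamma/2)\sigma}$, which exceeds the tolerance of [7] by a factor of more than $1+\sqrt2$.

Second, it is stated without proof in [7] that the outer bound improves to $O(n\log\epsilon^{-1})$ when $r^0=0$. In that case $|||L\Delta w|||\le2\theta\sqrt\mu$, so Lemma 4.1 applies to $\Delta w$ without any shift and gives

$$\|\Delta w\|_w\le\|(XS)^{-1/2}(\sigma\mu e-Xs-p)\|+2\theta\sqrt\mu\le\Big(3\sqrt{n/(1-\gamma)}+2\theta\Big)\sqrt\mu.$$

Under (5), the quantity $5\Psi^2$ in Subsection 4.2 can then be replaced by one of order $n$, and the improved bound follows.
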